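# When Is Hedge Pareto-Optimal? A Characterization via Best-Case Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning algorithm for a repeated game is Pareto-dominated if another algorithm earns at least as much against every strategic opponent and more against some. Hedge is known to be dominated in one family of $3\times2$ games, by an argument that needs the set of attainable outcomes to be a polytope. We determine its status in almost every game of every size. Hedge is Pareto-optimal if and only if at most two of the learner's actions are best responses to mixtures of the actions in the opponent's minimax strategy. This holds for constant, decreasing and data-dependent learning rates, and for perturbed leader algorithms in general. When the opponent has two actions, it holds for every mean-based no-regret algorithm with a sublinear best-case lower bound on its regret. That bound is essential: without it, a mean-based no-regret algorithm can be Pareto-optimal in a game where Hedge is dominated.

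## 1 Introduction

A regret bound evaluates a learning algorithm on a sequence of payoffs that is taken as given. In a repeated game, that sequence is chosen by an opponent who may know the algorithm and steer it. Mean-based algorithms such as Hedge can be steered to the opponent's advantage (Braverman et al., 2018; Deng et al., 2019). This alone is no reason to abandon them, since the learner may benefit too. Arunachaleswaran, Collina and Schneider (ACS) (2024) proposed a sharper test: an algorithm should be discarded if another does at least as well whatever the opponent's payoffs are, and sometimes does better.

ACS showed that no-swap-regret algorithms pass this test. They also exhibited a family of games, with three learner actions and two opponent actions, in which Follow The Regularized Leader (FTRL) fails it. Their criterion for failure applies when the algorithm's *menu*, the convex set of outcomes that an opponent can bring about, is a polytope. They verify this for their family, which leaves open in which games Hedge is dominated. Computing the menu is not a promising route in general, since even approximately optimal play against Hedge is NP-hard (Assos et al., 2025).

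We answer the question for almost every game. Take the opponent's minimax strategy, and count the learner's actions that are best responses to some mixture of the actions in its support. Hedge is Pareto-optimal if the count is at most two, and dominated otherwise. Thus it is dominated in almost every small perturbation of rock-paper-scissors, and in all but an exponentially small fraction of large square games.

Our starting point is the *best-case lower bound* of Guzmán, Mehta and Mortazavi (2021), which extends a result of Gofer and Mansour (2016) to time-varying regularizers. It says that FTRL never does much better than the best fixed action. Together with the usual upper bound, it pins the learner's cumulative payoff at every time. The upper bound constrains the learner's worst outcomes, and the lower bound constrains the outcomes just above them. We use this to show that one of the worst outcomes is isolated among the extreme points of the menu. It can therefore be deleted without disturbing any other.

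The closest work is that of ACS. We take from them the framework of menus, the comparison of menus through their worst outcomes, and the use of nonnegative regret to identify the menu of FTRL. The description of play by continuous paths goes back to Deng et al. (2019). Later work studies commitment against a known distribution of opponents (Arunachaleswaran et al., 2025a) and extends the optimality of no-swap-regret play to polytope games (Arunachaleswaran et al., 2025b). We know of no earlier characterization for Hedge.

We make four contributions.

1. When the count is at most two, we show that every mean-based no-regret algorithm is Pareto-optimal (Section 3).
2. We show that all perturbed leader algorithms, with all admissible learning rates, have the same menu. Against two opponent actions, FTRL has this menu too (Section 4).
3. When the count is at least three, we show that this menu is dominated, without assuming that it is a polytope (Section 5). This is the main step.
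4. We show that the conclusion fails for mean-based algorithms whose regret can be negative and linear. The example also shows that the criterion of ACS is false for general convex menus (Section 6).

We begin with the model and the precise statement.

## 2 Problem Setting and Learning Strategies

We write $|\cdot|$ for the entrywise $\ell_1$ norm, $\Delta_n$ for the simplex, and $e_i$ for unit vectors. The letter $C$ denotes constants that depend only on the game.

**Problem setting.** Learner has a payoff matrix $A\in[0,1]^{n\times m}$ with rows $a_1,\dots,a_n$. In round $t\le T$, Learner plays $x_t\in\Delta_n$, as a function of $T$ and $y_1,\dots,y_{t-1}$, and Optimizer plays $y_t\in\Delta_m$. For $Y\in\mathbb R^m$, let
$$U(Y)=\max_i a_i\cdot Y,\qquad \mathrm{Lead}(Y)=\{i:a_i\cdot Y=U(Y)\}.$$
Action $i$ *trails* by $U(Y)-a_i\cdot Y$, and it *leads* if this is zero. With $Y_t=\sum_{s\le t}y_s$, the regret is $\mathcal R_t=U(Y_t)-\sum_{s\le t}x_s^\top Ay_s$.

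The *profile* of the play is $\phi=\frac1T\sum_tx_ty_t^\top$. We write $\phi_i$ for its rows and $\bar\phi=\sum_i\phi_i$.

**Menus.** The *menu* $M$ of an algorithm is the Hausdorff limit, as $T\to\infty$, of the convex hull of its attainable profiles. Like ACS, we compare algorithms for which this limit exists. By Carathéodory's theorem, every extreme point of $M$ is a limit of attainable profiles.

An Optimizer with payoff matrix $B$ picks its favorite point of $M$, breaking ties in Learner's favor. Learner then earns
$$V(M,B)=\max\{\langle A,\phi\rangle:\ \phi\in\arg\max_{M}\langle B,\cdot\rangle\}.$$
A menu $M'$ *dominates* $M$ if $V(M',B)\ge V(M,B)$ for all $B$, with strict inequality on a set of positive measure. An algorithm is *Pareto-optimal* if no menu dominates its own. We use the following known result.

**Theorem 1 (ACS).** *A closed convex set $M$ of profiles is the menu of some algorithm if and only if, for every $y\in\Delta_m$, there is an $x\in\Delta_n$ with $xy^\top\in M$.*

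**Algorithms.** Learning rates $\eta_t$ are *admissible* if they are non-increasing and $1/\eta_T+\sum_{t\le T}\eta_t=o(T)$. They may depend on $T$ and on Optimizer's past play. All $o(T)$ bounds in our definitions are uniform over that play.

A *perturbed leader* algorithm has admissible rates and plays
$$x_{t,i}=\Pr\big(i=\arg\max_j\{a_j\cdot Y_{t-1}+\xi_j/\eta_t\}\big),$$
where $\xi$ has a fixed density on $\mathbb R^n$. Independent Gumbel coordinates give Hedge.

An algorithm is *mean-based* if, for some $\gamma_T\to0$, an action that trails by more than $\gamma_TT$ at $Y_{t-1}$ gets probability at most $\gamma_T$. Perturbed leader algorithms are mean-based. An algorithm is *two-sided* if $\max_{t\le T}|\mathcal R_t|=o(T)$.

**Generic games.** We assume throughout the following conditions, which hold for almost every $A$.

- **(G1)** $A$ has a unique largest entry, and $U$ has a unique minimizer $y^*$ on $\Delta_m$.
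- **(G2)** For each $i$, every square submatrix of the matrix with rows $a_i-a_j$, $j\ne i$, is nonsingular.

Section 5.3 adds two more conditions of full measure. Let $v^*=U(y^*)$, $S=\operatorname{supp}y^*$ and $I=\mathrm{Lead}(y^*)$. Define
$$\nu(A)=\#\{i:\ i\in\mathrm{Lead}(y)\text{ for some }y\in\Delta_m\text{ supported on }S\}.$$

**Theorem 2 (Main result).** *For all $n,m$ and almost every $A$, every perturbed leader algorithm is Pareto-optimal if $\nu(A)\le2$, and is dominated by a no-regret algorithm if $\nu(A)\ge3$. If $m=2$, the same holds for every two-sided mean-based algorithm.*

Genericity lets Optimizer adjust the gaps between tied actions.

**Lemma 3.** *Let $w\ge0$ be nonzero, and suppose that $a_j\cdot w$ is the same for all $j\in J$. Then $|J|\le|\operatorname{supp}w|$. For each $d\in\mathbb R^J$, there is a $z\ge0$ supported on $\operatorname{supp}w$ such that $a_j\cdot z-d_j$ is constant on $J$ and $|z|\le C_w|d|$.*

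*Proof.* The matrix of differences of the rows in $J$, restricted to $\operatorname{supp}w$, has $w$ in its kernel. By (G2), it has fewer rows than columns and full row rank. Solve the linear system and add a multiple of $w$. ∎

It follows that $|I|=|S|$. Lemma 3 gives $|I|\le|S|$. If the inequality were strict, $U$ would be affine on a segment of the simplex with $y^*$ in its interior, contradicting (G1). In particular, $|S|\ge3$ implies $\nu(A)\ge3$.

**Corollary 4.** *If $A$ is $n\times n$ with independent uniform entries, then Hedge is dominated with probability at least $1-n^2(3/4)^n$ for $n\ge2$.*

*Proof.* Suppose $|S|=|I|\le2$. If $v^*\le1/2$, there are two columns in which every row has an entry at most $1/2$. Otherwise, since Learner's maximin strategy is supported on $I$, there are two rows in which every column has an entry above $1/2$. Take a union bound. ∎

## 3 General criteria for optimality and domination

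We first recall why FTRL is two-sided. The potential argument is that of Guzmán et al. (2021), written for payoffs.

**Lemma 5 (Best-case lower bound).** *Let $R:\Delta_n\to[0,D]$ be continuous and strongly convex, and let $x_t$ maximize $x^\top AY_{t-1}-R(x)/\eta_t$, with admissible rates. This algorithm is two-sided and mean-based.*

*Proof.* Set $\eta_{T+1}=\eta_T$ and consider the regularized regret
$$P_t=\max_x\{x^\top AY_t-R(x)/\eta_{t+1}\}-\sum_{s\le t}x_s^\top Ay_s.$$
Substituting $x=x_t$ gives $P_t\ge P_{t-1}-D(1/\eta_{t+1}-1/\eta_t)$. Hence $\mathcal R_t\ge P_t\ge-D/\eta_T$. The upper bound $\mathcal R_t\le D/\eta_T+O(\sum_s\eta_s)$ is standard (McMahan, 2017). Comparing $x_t$ with a leader shows that an action trailing by $g$ has probability at most $D/(\eta_tg)$. ∎

Call a menu *no-regret* if $\langle A,\phi\rangle\ge U(\bar\phi)$ for all its points. Since $U$ is convex, no-regret algorithms have such menus. The *floor* of a no-regret menu is $M^-=\{\phi\in M:\langle A,\phi\rangle=v^*\}$. It is a face of $M$, and all its points have $\bar\phi=y^*$.

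Every no-regret menu contains the compact set
$$\mathcal N=\{e_iy^\top:\ y\in\Delta_m,\ i\in\mathrm{Lead}(y)\}.$$
When $i$ is the only leader at $y$, this follows from Theorem 1. The other points of $\mathcal N$ are limits of these, by Lemma 3.

The next two lemmas adapt the comparison arguments of ACS to arbitrary convex menus. Let $h_M(B)=\max_M\langle B,\cdot\rangle$, and let
$$F_B(\lambda)=h_{M'}(B+\lambda A)-h_M(B+\lambda A).$$
This function is Lipschitz, and its right derivative is
$$V(M',B+\lambda A)-V(M,B+\lambda A).\tag{1}$$

**Lemma 6.** *Let $M$ be a no-regret menu, and let $M'$ be a menu with $V(M',\cdot)\ge V(M,\cdot)$. Then $\mathcal N\subseteq M'\subseteq M$. If $M'$ contains a maximizer of $\langle B,\cdot\rangle$ over $M^-$, then $h_{M'}(B)=h_M(B)$. In particular, $M^-\subseteq M'$ implies $M'=M$.*

*Proof.* By (1), $F_B$ is nondecreasing. For large $\lambda$, the best of all profiles for $B+\lambda A$ is the point mass on the largest entry of $A$, which lies in $\mathcal N\subseteq M$. So $F_B\le0$ for every $B$, and $M'\subseteq M$. Thus $M'$ is no-regret and contains $\mathcal N$.

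As $\lambda\to-\infty$, compactness gives $h_M(B+\lambda A)-\lambda v^*\to h_{M^-}(B)$. If $M'$ contains a maximizer over $M^-$, then $F_B(-\infty)\ge0$, so $F_B(0)=0$. ∎

**Lemma 7.** *Let $M$ be a no-regret menu. Suppose that $p\in M^-\setminus\mathcal N$ is an extreme point of $M$ and is not a limit of other extreme points. Then a no-regret menu dominates $M$.*

*Proof.* Let $M'$ be the convex hull of $\mathcal N$ and the closure of the other extreme points. It is a menu by Theorem 1, it lies in $M$, and it omits $p$.

The value $V(M,B)$ is attained at an extreme point $q$ of $M$. If $q\ne p$, then $V(M',B)=V(M,B)$. If $q=p$, then $V(M,B)=v^*\le V(M',B)$.

Since $M'\ne M$, we have $F_B(0)<0$ on an open set of $B$. Also, $F_B(\lambda)=0$ for large $\lambda$. For each such $B$, (1) is therefore positive on a set of $\lambda$ of positive measure. Fubini's theorem finishes the proof. ∎

**Theorem 8.** *If $\nu(A)\le2$, every mean-based no-regret algorithm that has a menu is Pareto-optimal.*

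*Proof.* Let $\phi$ be an extreme point of $M^-$. It is a limit of attainable profiles. Since $\bar\phi=y^*$, these plays put weight $o(T)$ outside $S$. An action not counted by $\nu(A)$ then trails by at least $ct-o(T)$ in round $t$, for some $c>0$. So its row in $\phi$ is zero.

If $|S|=1$, it follows that $\phi\in\mathcal N$. Otherwise $|S|=2$, and only the two rows in $I$, say $1$ and $2$, can be nonzero. The equality $\langle A,\phi\rangle=a_1\cdot y^*$ gives $(a_1-a_2)\cdot\phi_2=0$, so both rows are multiples of $y^*$. Thus $M^-\subseteq\operatorname{conv}\mathcal N$, and Lemma 6 applies. ∎

For a polytope, every extreme point is isolated. Lemmas 6 and 7 then recover the criterion of ACS: a no-regret polytope is Pareto-optimal exactly when its floor lies in $\operatorname{conv}\mathcal N$. For Hedge, we must prove isolation directly.

## 4 The menus of particular algorithms

### 4.1 Words

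A *move* is a pair $(i,w)$ with *label* $i\in[n]$ and vector $w\in\mathbb R^m_+$. It takes position $Y$ to $Y+w$, and it is *legal* if $i$ leads at both ends. A *word* is a finite sequence of moves. Its profile is $\sum e_iw^\top$ and its length is $\sum|w|$. A word is *pure* if each $w$ is a multiple of a unit vector. From any position, any $w\ge0$ can be split into a legal word.

Let $M_{\rm lead}$ be the closed convex hull of the profiles of unit-length words that are legal from $0$. This is the mean-based menu of ACS. Let $\mathcal L$ be the cone over it.

If a legal word with profile $\phi$ goes from $Y$ to $Y'$, telescoping gives
$$\langle A,\phi\rangle=U(Y')-U(Y).\tag{2}$$
This is the two-sided regret bound with no error term.

A *slide* is a matrix $\psi\ge0$ that vanishes outside two rows $i,j$, both of which are orthogonal to $a_i-a_j$. It is legal from $Y$ if $i$ and $j$ both lead at $Y$ and at $Y+\bar\psi$.

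**Lemma 9.** *(a) A word legal from $Y\ge0$ can be approximated, in profile, by legal words in which the label is the only leader in the interior of each move. It can also be approximated by pure legal words.*

*(b) A legal slide is a limit of profiles of legal words with the same start and end.*

*Proof.* (a) Multiply the position after the $q$-th move by $(1+\varepsilon)^q$. The word stays legal, and each move's vector now has the same support as its mid-position. By Lemma 3, we can shift that mid-position slightly, within this support, so that the label is the only leader there. Split the move at that point. To get a pure word, follow the resulting path by a fine staircase and label it legally.

(b) Assume $\psi\ne0$, and let $J$ be the set of actions that lead at both ends. By Lemma 3, some $z\ge0$ supported on $\operatorname{supp}\bar\psi$ keeps $i,j$ tied and puts the rest of $J$ behind. First add $\varepsilon\bar\psi+\varepsilon^2z$. Then alternate small portions of $(i,\psi_i)$ and $(j,\psi_j)$ until $(1-2\varepsilon)\psi$ is used. For small $\varepsilon$, all other actions trail strictly during this stage. Finally, add $\varepsilon\bar\psi-\varepsilon^2z\ge0$. ∎

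We may therefore use slides as steps of legal words. Equation (2) still holds, and words legal from $0$ still have profiles in $\mathcal L$.

### 4.2 Perturbed leaders and FTRL

**Proposition 10.** *Every perturbed leader algorithm has menu $M_{\rm lead}$. If $m=2$, so does every two-sided mean-based algorithm.*

*Proof.* Against a mean-based algorithm, Optimizer can follow any word of the first kind in Lemma 9(a) with error $o(1)$. It remains to show that every limit of attainable profiles lies in $\mathcal L$.

Pass to a subsequence along which $\frac1T\sum_{t\le sT}x_ty_t^\top$ converges uniformly to some $\Phi(s)$. Divide $[\varepsilon,1]$ into finitely many closed windows, so that on each window the leaders at $\bar\Phi(s)$ belong to one set $J=\mathrm{Lead}(w)$ with $w\ge0$ nonzero. This is possible by compactness.

*Perturbed leaders.* Fix $\xi$ with $|\xi|\le\Lambda$. Build a legal word from $y_1,\dots,y_T$, inserting an extra vector before each round $t\ge\varepsilon T$. Choose this vector by Lemma 3, so that the payoff differences on $J$ equal those of the scores $AY_{t-1}+\xi/\eta_t$.

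Inside a window, the insertion has size $O(1/\eta_t-1/\eta_{t-1})$. At the start of a window, its size is at most a constant times the sum of $1/\eta_T$ and all earlier insertions. The total is therefore $o(T)$. So for large $T$, no action outside $J$ leads, either in the word or in the scores.

When the top score wins by more than $1$, the vector $y_t$ receives the label that the algorithm chooses. Since $\xi$ has a density, the probability of a smaller margin tends to zero with $\eta_t$, uniformly in $Y_{t-1}$. The expected number of such rounds is thus $o(T)$. Average over $\xi$, and then let $\Lambda\to\infty$ and $\varepsilon\to0$.

*Two opponent actions.* Here $|J|\le2$ by Lemma 3. Before the first tie in a window and after the last, the increment of $\Phi$ is a legal move, because the algorithm is mean-based. Let $\psi$ be the increment between these ties, and let $J=\{i,j\}$. Only rows $i,j$ of $\psi$ can be nonzero. The two-sided bound gives $\langle A,\psi\rangle=a_i\cdot\bar\psi=a_j\cdot\bar\psi$, so $\psi$ is a legal slide. Label the initial segment to $\bar\Phi(\varepsilon)$ legally, and let $\varepsilon\to0$. ∎

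By (2), $M_{\rm lead}$ is a no-regret menu. Theorem 8 now gives the first half of Theorem 2.

## 5 An isolated worst outcome

Assume $\nu(A)\ge3$. We choose a point $p$ on the floor and show that every nearby profile contains half of $p$. To do so, we cut out the parts of a word that use entries outside the support of $p$, and extend each to a short word of its own. Equation (2) then forces the remainder to be a multiple of $p$.

### 5.1 Choosing the outcome

We name two actions $1$ and $2$ and call them *major*. The others are *minor*. Put $b=a_1-a_2$ and
$$\mathcal F=\{\phi\ge0:\ \text{minor rows vanish},\ \phi_1+\phi_2=y^*,\ b\cdot\phi_2=0\}.$$

- If $|S|\ge3$, take $1,2\in I$. Then $\mathcal F$ has dimension $|S|-1\ge2$, so it has a vertex $p$ with $p_2\notin\{0,y^*\}$. This is a legal slide from $0$.
- If $|S|=2$, the edge of $\Delta_m$ spanned by $S$ is divided into at least three intervals, one for each leader. So it has a breakpoint $y^\circ\ne y^*$ with leaders $1\in I$ and $2\notin I$. Write $y^*=\alpha y^\circ+(1-\alpha)e_r$ with $0<\alpha<1$. Let $p$ be the profile of the legal word $(2,\alpha y^\circ),(1,(1-\alpha)e_r)$. It is an endpoint of the segment $\mathcal F$.

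In both cases, $p$ lies on the floor of $M_{\rm lead}$. It has two nonzero rows, so $p\notin\mathcal N$. Every floor point whose minor rows vanish belongs to $\mathcal F$. Hence $p$ is extreme in $M_{\rm lead}$.

**Proposition 11.** *There is a $\rho>0$ with the following property. If a pure unit-length word is legal from $0$ and its profile satisfies $|\phi-p|\le\rho$, then $\phi-p/2\in\mathcal L$.*

*Proof of Theorem 2.* By Lemma 9(a), every extreme point $q$ of $M_{\rm lead}$ is a limit of profiles of pure unit-length legal words. If $|q-p|<\rho$, Proposition 11 gives $2q-p\in M_{\rm lead}$, so $q=p$. Apply Lemma 7 and Proposition 10. ∎

### 5.2 Cutting a word into pieces

Let $S_i=\operatorname{supp}p_i$ for $i=1,2$. A *main move* has a major label $i$ and a vector supported on $S_i$. Let $\mathcal K$ be the cone of slides on rows $1,2$ with $\operatorname{supp}\psi_i\subseteq S_i$. A *main step* is a main move or an element of $\mathcal K$.

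A word is *completable* if we can add at most two main steps before it, and at most two after it, so that the result is legal from $0$ and ends where all of $I$ lead.

Take a word as in Proposition 11. By Lemma 3, we can append a legal *tail* of positive length at most $C\rho$ that ends where all of $I$ lead. Finish the tail with a zero move for each label in $I$. Let $L$ be the length of the extended word, and let $Y(t)$, $t\in[0,L]$, be its position after length $t$.

**Lemma 12.** *For small $\rho$, the extended word contains finitely many non-overlapping completable subwords of total length at most $C\sqrt\rho$. These pieces cover all moves that are not main, and the last piece contains the tail.*

*Proof of Proposition 11.* We use Hoffman's bound (Hoffman, 1952): for each matrix $G$, the distance from $x$ to a nonempty set $\{x':Gx'\le c\}$ is at most $C_G|(Gx-c)^+|$.

Fix a piece $X$ and the types of the steps that complete it. The requirements on these steps are linear inequalities. After we merge inequalities with the same left side, the coefficient matrix belongs to a finite list that depends only on $A$. Each right side is bounded in absolute value by the length of $X$. Hoffman's bound at $x=0$ therefore gives a completion at most $C$ times as long as $X$.

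Let $\chi_X\in\mathcal L$ be the profile of this completion. For the last piece, discard any steps after the tail, since the zero moves already ensure that all of $I$ lead there.

Let $\tilde\phi$ be the profile of the extended word, and put $\omega=\tilde\phi-\sum_X\chi_X$. It is supported on $\operatorname{supp}p$, and $|\omega-p|\le C\sqrt\rho$. For small $\rho$, it is thus nonnegative with $|\omega|\ge1/2$.

All the words involved end where $I$ leads. By linearity and (2),
$$a_i\cdot\bar\omega=\langle A,\omega\rangle\qquad\text{for all }i\in I.$$
Since $\bar\omega$ is supported on $S$ and $|I|=|S|$, (G2) makes $\bar\omega$ a multiple of $y^*$. The equation for $i=1$ gives $b\cdot\omega_2=0$. So $\omega/|\omega|$ is a point of $\mathcal F$ whose support lies in that of the vertex $p$. Hence $\omega=|\omega|p$.

Finally, delete the tail from the extended word and from the last completion, which remains legal. This gives $\phi-|\omega|p\in\mathcal L$. Since $p\in\mathcal L$, the result follows. ∎

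*Proof of Lemma 12 when $|S|=2$.* Every positive multiple of a point in the interval of action $2$ is reached from $0$ by one main move. For the interval of action $1$, two main moves suffice.

We can also finish from any position near the edge, in direction, at which a major action leads. If $2$ leads, add a large multiple of $y^\circ$ and a correction from Lemma 3, so that $1$ and $2$ both lead. Once $1$ leads, add $e_r$ until the two actions in $I$ tie. The direction is then near $y^*$, so both lead.

Choose $t_0\in[\sqrt\rho,2\sqrt\rho]$ and $t_1\in[1-2\rho,1]$ inside main moves. After $t_0$, the direction stays within $O(\sqrt\rho)$ of the edge. Let $\Lambda$ be large. There are four kinds of piece.

- The piece $[0,t_0]$ is legal from $0$.
- The piece $[t_1,L]$ has only labels in $I$. It is legal from $\Lambda y^*-ce_r$, where $c\ge0$ reproduces the initial gap between them.
- In between, a non-main move with a major label is legal from $\Lambda$ times the midpoint of that label's interval.
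- In between, a maximal run of minor labels has length at most $\rho$, so it stays near one point of the edge. Its only leaders are therefore one major and one minor action that share a breakpoint. They tie at both ends of the run. The run is thus legal from $\Lambda$ times that breakpoint.

Each of these pieces is completable. ∎

### 5.3 Minimax strategies with at least three actions

Now let $|S|\ge3$, so that actions $1$ and $2$ play symmetric roles. A word may now pass many ties of three or more actions, at many scales. For minor $j$, write $d_j=a_1-a_j$. Let $\mathcal G$ consist of the unit vectors and the vectors $b_re_{r'}-b_{r'}e_r$ with $b_r>0>b_{r'}$.

Given column sets $S_1,S_2$ and a set $J$ of minor actions, consider these properties of a payoff matrix.

- **(P1$\pm$)** Some $w\ge0$ supported on $S_1$ has $\pm b\cdot w<0$ and $\pm d_j\cdot w>0$ for all $j\in J$.
- **(P2)** Some nonzero $\psi\in\mathcal K$ has $\mathrm{Lead}(\bar\psi)=J\cup\{1,2\}$.
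- **(P3)** There are $\psi\in\mathcal K$ and $u,v\ge0$ supported on $S_1$ with $\mathrm{Lead}(\bar\psi+u)=J\cup\{1\}$ and $\mathrm{Lead}(\bar\psi+u+v)=\{1,2\}$, such that $\psi=0$ or $\mathrm{Lead}(\bar\psi)=\{1,2\}$.

We impose our last two genericity conditions for all choices of the pair $(1,2)$ and the sets $S_1,S_2,J$.

- **(G3)** The matrix $(d_j\cdot g)$ is nonsingular whenever $g$ ranges over a linearly independent subset of $\mathcal G$ and $j$ over equally many minor actions.
- **(G4)** The truth value of each property above is constant in a neighborhood of $A$.

Given $a_1,a_2$, condition (G3) excludes the zeros of finitely many nonzero polynomials in the other rows. Each property defines a semialgebraic set by the Tarski–Seidenberg theorem, and the boundary of such a set has measure zero (Bochnak et al., 1998). So both conditions hold almost everywhere.

Let $\beta(t)=b\cdot Y(t)$, so that $\beta(0)=\beta(L)=0$. Let $\Xi$ be the union of the nondegenerate closed time intervals occupied by non-main moves or by the tail. Its measure $|\Xi|$ is at most $C\rho$.

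We choose a small $\theta$, then a small $\delta\le\theta$, and then $\rho$, all depending only on $A$. Call $t$ *good* if $|\Xi\cap Q|\le\delta|Q|$ for every interval $Q\subseteq[0,L]$ with endpoint $t$. Good times lie outside $\Xi$, so a major action leads there.

The remaining times form a relatively open set. It has finitely many components, because its definition is piecewise linear. Its measure is at most $C\rho/\delta$ by the Hardy–Littlewood maximal inequality. The closures of its components are called *clusters*. A cluster $[s,e]$ is *near* if $|\beta(s)|\le(e-s)/\delta$, and *far* otherwise. Every cluster that contains a zero of $\beta$ is near.

A good time $t$ is *free* to the right if $|\beta(t)|\le\theta\ell$, where $\ell\ge0$ is the distance to the first zero of $\beta$ in $[t,L]$. Define free to the left in the same way. Appendix A establishes four claims.

**Claim 1.** From any position where $1$ and $2$ lead, one legal slide in $\mathcal K$ reaches a position where all of $I$ lead.

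**Claim 2.** If $t$ is free to the right, one legal main move takes $Y(t)$ to a position where $1$ and $2$ lead. If $t$ is free to the left, one legal main move reaches $Y(t)$ from such a position.

**Claim 3.** The subword on $[s,e]$ is completable if $e-s<\theta s$, the time $s$ is free to the left, and either $e$ is free to the right or $e=L$.

**Claim 4.** Every far cluster is completable.

*Proof of Lemma 12 when $|S|\ge3$.* Consider each endpoint in $(0,L)$ of a near cluster $[s,e]$. If it is not free in the outward direction, extend the cluster to the next zero of $\beta$. Each extension has length at most $2(e-s)/(\delta\theta)$. Call the components of the union of the resulting intervals *blocks*.

An endpoint of a block in $(0,L)$ is either an unextended end of a near cluster or a zero of $\beta$. In the second case it is also good, since otherwise it would be interior to a near cluster. So every such endpoint is free outward. Being good, it cannot be interior to a far cluster.

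Blocks and clusters have total length at most $C\rho$, now that $\theta$ and $\delta$ are fixed. Let $t_0$ be the largest right endpoint of a block $[s,e]$ with $e-s\ge\theta s$, or $0$ if there is none. Then $t_0\le C\rho$.

The pieces are $[0,t_0]$, the later blocks, and the later far clusters outside blocks. They cover $\Xi$, and the last block contains the tail. The first piece is completable by Claims 1 and 2. The others are completable by Claims 3 and 4. ∎

## 6 A negative result

One might hope to extend Theorem 2 to all mean-based no-regret algorithms. This fails already in the smallest games where Hedge is dominated.

**Theorem 13.** *In every generic game with $n=3$, $m=2$ and $\nu(A)=3$, some mean-based no-regret algorithm is Pareto-optimal and has the same floor as Hedge.*

*Proof.* Use the notation of Section 5.1, with $I=\{1,3\}$. Let $r'$ be the column other than $r$, and fix a small nonzero $z$ whose entries sum to zero. Measure time in units of $T$. Optimizer may follow this script, choosing any $s$ up to a small constant.

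1. Alternate $y^*\pm z$ for time $s$.
2. Play $e_{r'}$ until the average play reaches $y^\circ$.
3. Play $y^\circ$ until time $\alpha-\sqrt s$.
4. Alternate $y^\circ\pm z$ until time $\alpha$.

In stages 1 and 4, Learner best-responds to the scheduled action. It plays action $1$ in stage 2 and action $2$ in stage 3. After the script, or after any deviation, it runs Hedge on the entire history. Every scripted action trails by $O(1)$, so the algorithm is mean-based.

The proof of Proposition 10 for $m=2$ applies to the continuation. The menu $M$ therefore exists. It is the closed convex hull of the unit-length profiles that consist of a prefix of a script followed by a legal word.

Define the linear functions
$$f_j(\phi)=(a_j-a_1)\cdot\phi_j\quad(j=2,3),\qquad g(\phi)=(a_3-a_1)\cdot\bar\phi.$$
Action $j\in\{2,3\}$ leads at $Y\ge0$ exactly when $(a_j-a_1)\cdot Y\ge0$. So a generating profile with time $s$ in stage 1 and time $\sigma\le\sqrt s$ in stage 4 satisfies
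$$f_2=c\sigma+((a_2-a_1)\cdot\bar\phi)^+,\qquad f_3=c's+g^+,$$
for constants $c,c'>0$. Its average regret is $-c\sigma-c's\le0$.

On the floor, we therefore have $f_2=f_3=g=0$. Thus $\phi_2$ is a multiple of $y^\circ$, $\phi_3$ is a multiple of $y^*$, and $\bar\phi=y^*$. The floor is the triangle with vertices $p$, $e_1y^{*\top}$ and $e_3y^{*\top}$, as it is for Hedge.

Let $B_\varepsilon$ represent $\varepsilon f_2-2f_3+g$. It vanishes on the floor, and on generating profiles it equals
$$\varepsilon c\sigma-2c's-|g|+\varepsilon((a_2-a_1)\cdot\bar\phi)^+.$$
The last term is at most $C\varepsilon|g|$. For small $\varepsilon$, the maximum requires $g=0$ and $\sigma=\sqrt s=\varepsilon c/(4c')$. This means finishing the script and then playing only $e_r$. So every maximizer is within $O(\varepsilon)$ of $p$.

Suppose $V(M',\cdot)\ge V(M,\cdot)$. Since $\mathcal N\subseteq M'$ meets the floor, Lemma 6 gives $h_{M'}(B_\varepsilon)=h_M(B_\varepsilon)$. Letting $\varepsilon\to0$ shows that $p\in M'$. Hence $M^-\subseteq M'$, and $M'=M$. ∎

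## 7 Discussion

In almost every game, the Pareto-optimality of Hedge can be decided by solving one linear program and counting best responses. The learning rate plays no role. What matters is that Hedge cannot have linear negative regret: Theorem 13 shows that the ability to do so can reverse the answer.

Two cases remain open. The first is FTRL with a regularizer that has no perturbed leader representation, when $m\ge3$ and $\nu(A)\ge3$. We do not know whether its menu is $M_{\rm lead}$. The second is the null set of degenerate games. Our proof also gives no useful estimate of how much the dominating algorithm gains. It would be interesting to quantify that gain and to achieve it efficiently.

## Appendix A: Proofs of the claims in Section 5.3

We use three observations. All payoff gaps along the word are 1-Lipschitz in time. Here the constants $C$ do not depend on $\theta$ or $\delta$.

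**Observation A.** *Let $P\ne0$ be a positive combination of some vectors in $\mathcal G$, with $d_j\cdot P=0$ for all $j$ in a set $J$ of minor actions. Then $z\mapsto(d_j\cdot z)_{j\in J}$ maps the span of these vectors onto $\mathbb R^J$.*

Choose a basis of the span among these vectors. The map has a nontrivial kernel, so by (G3) it has full row rank.

Each row of an element of $\mathcal K$ is a nonnegative combination of the two-coordinate vectors in $\mathcal G$ within its support. So after scaling a main step by a large factor, we can change its positive coefficients by bounded amounts and still have a main step.

**Observation B.** *Let $t$ be good with $\beta(t)>0$. Let $t'$ be the nearest zero of $\beta$ on one side, and put $\ell=|t'-t|$. The displacement over this interval is within $\delta\ell$ of a vector $w\ge0$ supported on $S_1$. Action $1$ trails by at most $\delta\ell$ at $t'$.*

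Action $2$ cannot lead inside the interval. So all but $\delta\ell$ of the interval consists of main moves with label $1$.

**Observation C.** *If $s$ is good and $t\le s$, then $|Y(t)-\bar\psi|\le C(\delta s+|\beta(t)|)$ for some $\psi\in\mathcal K$.*

Let $\pi$ be the profile of $[0,t]\setminus\Xi$. It omits length at most $\delta s$. A major action leads within time $\delta s$ of $t$, so action $1$ trails by at most $\delta s+|\beta(t)|$ at $t$. Since $\langle A,\pi\rangle=a_1\cdot\bar\pi-b\cdot\pi_2$, equation (2) gives $|b\cdot\pi_2|\le C(\delta s+|\beta(t)|)$. The same bound holds for $b\cdot\pi_1$, because $|b\cdot\bar\pi-\beta(t)|\le\delta s$. Apply Hoffman's bound.

**Proof of Claim 1.** Apply Observation A to $\bar p=y^*$. A bounded change to $\Lambda p$ cancels the initial gaps of the minor actions in $I$. For large $\Lambda$, the result lies in $\mathcal K$, and the actions outside $I$ trail at its end. ∎

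**Proof of Claim 2.** If $\beta(t)=0$, use a zero move. Otherwise assume $\beta(t)>0$, and consider the right side. Let $J$ contain the minor actions that trail by at most $\sqrt\theta\,\ell$ at $t$. The vector in Observation B satisfies
$$|w|\ge\ell/2,\qquad b\cdot w\le\delta\ell,\qquad d_j\cdot w\ge-(\sqrt\theta+2\delta)\ell\quad(j\in J).$$
So (P1$+$) holds after we raise row $2$ and lower the rows in $J$ by constants of size $O(\sqrt\theta)$. For small $\theta$, it holds for $A$ by (G4).

Fix one witness for each true instance of (P1$\pm$). Scale the relevant witness so that $b\cdot w=-\beta(t)$. Its length is at most $C\theta\ell\le\sqrt\theta\,\ell$. Along it, the actions in $J$ fall further behind, and no other minor action can overtake action $1$. Thus $1$ and $2$ lead at $Y(t)+w$.

On the left, the inequalities for $b\cdot w$ and $d_j\cdot w$ hold for $-w$. The same argument with (P1$-$) shows that $1$ and $2$ lead at $Y(t)-w$. ∎

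**Proof of Claim 3.** Attach the moves from Claim 2, omitting the one on the right if $e=L$. This gives a word $X'$ that is legal from some $P\in\mathbb R^m$, with $1$ and $2$ leading at both ends. Let $J$ be its set of minor labels.

At $Y(s)$, all actions in $J\cup\{1,2\}$ trail by at most $\theta s$. Observation C gives a $\psi\in\mathcal K$ with $|\bar\psi-Y(s)|\le C\theta s$. So (P2) holds after we shift the minor rows by constants of size $O(\theta)$. By (G4), it holds for $A$.

Scale a witness of (P2) by a large $\Lambda$. By Observation A, a bounded change makes its gaps on $J$ equal to those at $P$. Actions outside $J\cup\{1,2\}$ trail by $\Omega(\Lambda)$. This slide is therefore legal from $0$, and $X'$ is legal after it. Finish with Claim 1. ∎

**Proof of Claim 4.** Let $[s,e]$ be a far cluster, and assume $\gamma=\beta(s)>0$. Then $e-s<\delta\gamma$ and $\gamma\le s$. Label $2$ does not occur in the cluster, and action $1$ leads at both ends. Let $J$ be its set of minor labels.

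Suppose first that (P3) holds for $J$, and scale a witness by a large $\Lambda$. By Observation A, bounded changes to $\Lambda\psi$ and $\Lambda u$ make the gaps on $J$ equal to those at $Y(s)$. These two steps, followed by the cluster, are legal from $0$. Now add $\Lambda v$, corrected by a bounded multiple of $v$ so that $1$ and $2$ tie. Both then lead, and Claim 1 finishes the completion.

It remains to show that (P3) holds once $\delta$ is small. Suppose not. Take a sequence of words and far clusters with $\delta\to0$, all with the same $J$, for which it fails. We pass to subsequences freely.

On each side of the cluster, let $\ell$ be the distance to the nearest zero of $\beta$. If $\ell/\gamma$ stays bounded, take the vector from Observation B. If $\ell/\gamma\to\infty$, take the vector from the proof of Claim 2. After rescaling by $1+o(1)$, we obtain $u,v\ge0$ supported on $S_1$ with
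$$|u|,|v|=O(\gamma),\qquad b\cdot u=\gamma=-b\cdot v,$$
such that action $1$ trails by $o(\gamma)$ at $Y(s)-u$ and at $Y(s)+v$.

We also have $Y(s)-u=\bar\psi+o(s)$ for some $\psi\in\mathcal K$. If $\ell/\gamma$ is bounded on the left, this follows from Observation C at the preceding zero. Otherwise $\gamma=o(s)$, and it follows from Observation C at $s$. If $|\psi|=o(s)$, replace $\psi$ by $0$. So we may assume that $\psi=0$ or $|\psi|=\Omega(s)$.

Put $P_1=\bar\psi$, $P=P_1+u$ and $P_2=P+v$. We now perturb only the minor rows of $A$, which leaves $b$ and $\mathcal K$ unchanged. Fix a small $\varepsilon>0$.

For minor $j\notin J$, the gap $d_j\cdot Q$ is at least $-o(s)$ for each $Q\in\{P_1,P,P_2\}$. Adding $\varepsilon\mathbf 1$ to $d_j$ makes it positive at each of these points that is nonzero.

For $j\in J$, we have $0\le d_j\cdot Y(s)\le e-s=o(\gamma)$. Hence
$$d_j\cdot P=o(s),\qquad d_j\cdot u\le o(\gamma),\qquad d_j\cdot v\ge-o(\gamma).$$
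Add $o(1)\mathbf 1$ to $d_j$ so that $d_j\cdot P=0$. Its values at $P_1$ and $P_2$ are then at least $-o(\gamma)$. Next add
$$\varepsilon\Big(\frac{\gamma}{|P|}\mathbf 1-b\Big).$$
This vanishes at $P$ and equals $\varepsilon\gamma|P_i|/|P|$ at $P_i$. So the gap becomes positive at $P_2$, and also at $P_1$ unless $P_1=0$.

Thus (P3) holds for a matrix within $O(\varepsilon)+o(1)$ of $A$. For small $\varepsilon$, (G4) implies that it holds for $A$, a contradiction. ∎
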